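# Minimax limits of specification tests for stable/gamma stochastic frontier models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small a misspecification can be detected by any goodness-of-fit test of the stable/gamma stochastic frontier model. We treat the location model, with null parameters in a compact set and tail index $1<\alpha<2$. The alternatives keep stable noise, allow any inefficiency law, and are separated from the null in the Hellinger distance between densities of the observations. If the noise scale is unknown and the frontier is unrestricted under the alternative, the minimax separation is $n^{-\alpha/(2\alpha+1)}$. If the frontier has a known upper bound, or the noise law is known, it is $n^{-(2\alpha+1)/(4\alpha+4)}$. Upper and lower bounds agree up to constants. The bootstrap characteristic function test of Papadimitriou et al. (2022) is far from these limits. At every interior parameter point and for every Gaussian weight, its power tends to its level along some alternatives at distance at least $\exp\{-C(\log n)^{\alpha/2}\}$.

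**Keywords:** Goodness-of-fit tests; Minimax lower bound; Hellinger distance; Characteristic function; Stable distribution

## 1 Introduction

Let $Y_1,\dots,Y_n$ be independent log-outputs from the location stochastic frontier model (SFM)
$$Y=\beta+v-u, \tag{1}$$
where $\beta$ is the frontier, $v$ is noise, and the inefficiency $u\ge0$ is independent of $v$. In the stable/gamma SFM, $v\sim\mathcal S(\alpha,\kappa)$ has characteristic function (CF) $e^{-\kappa^\alpha|t|^\alpha}$, and $u$ is gamma with shape $p$ and scale $c$.

Distributional specification tests for SFMs are due to Wang et al. (2011), Chen and Wang (2012) and Meintanis and Papadimitriou (2022), among others. Papadimitriou et al. (2022) proposed a CF-based test of the stable/gamma SFM and argued that it is consistent. In their simulations of (1) the power barely grew with $n$, and they suggested heavy tails as the cause. We ask how much the heavy tails cost every test, and how much could be gained by changing the test.

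We measure misspecification by $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, because two given densities can be told apart exactly when $nH^2$ is large. An omnibus test that needs a separation $\rho_n$ therefore pays a factor $n\rho_n^2$ for not knowing the alternative. For $1<\alpha<2$, a compact null parameter set and alternatives with stable noise, we show that the smallest possible factor is of order $n^{1/(2\alpha+1)}$ when the noise scale is unknown and the frontier is unrestricted. It drops to $n^{1/(2\alpha+2)}$ if either the frontier is bounded above or the noise law is known. At interior parameter points, the CF-based test with a Gaussian weight attains no polynomial separation rate.

Minimax tests under stable noise were studied by Butucea (2007) and Butucea et al. (2008). They separate the hypotheses in the $L_2$ distance between latent densities, and the rates are logarithmic over Sobolev classes. Butucea and Matias (2005) showed that an unknown noise scale slows estimation in such models. The closest results on heavy-tailed nulls are the local minimax rates of Balakrishnan and Wasserman (2019) and Chhor and Carpentier (2021), for a simple null, Hölder alternatives and $L_t$ distances. These do not cover our problem, in which the null is composite and the exponent depends on the positivity and the support of a mixing distribution. To our knowledge the two rates above are new.

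Several of our tools are borrowed. The split into bulk and tail is used in the last two papers. Fitting the null and then applying a corrected chi-squared statistic follows Acharya et al. (2015), and Daskalakis et al. (2018) for Hellinger separation. The lower bounds use the second moment method of Ingster and Suslina (2003). Horrace and Wang (2022) exploit the different information carried by the two tails of the composed error.

Section 2 gives the test and the matching lower bounds, Section 3 treats the CF-based test, and Section 4 concludes. The proofs are in A.1–A.5.

## 2 Optimal testing of the stable/gamma SFM

### 2.1 Hypotheses

Let $\theta=(\beta,\alpha,\kappa,p,c)$ range over a product $\Theta\subset\mathbb R\times(1,2)\times(0,\infty)^3$ of five compact intervals, some of which may be single points. Write $g_\theta$ and $\varphi_\theta$ for the density and the CF of $Y$. The null hypothesis is that $Y\sim g_\theta$ for some $\theta\in\Theta$.

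Let $\mathcal F$ consist of the densities of $b+v-u$, where $b\in\mathbb R$, $u\geq0$ has any law, and $v$ is an independent symmetric stable variable whose index and scale lie in the same intervals as $\alpha$ and $\kappa$. We consider three settings.

* **(U)** The alternatives range over $\mathcal F$, and the interval for $\kappa$ has positive length.
* **(B)** The alternatives range over the members of $\mathcal F$ with $b\le B$, for a fixed $B\ge\max_\Theta\beta$.
* **(K)** The alternatives range over $\mathcal F$, and the intervals for $\alpha$ and $\kappa$ are single points.

Put
$$R_n(\alpha)=\begin{cases}n^{2/(2\alpha+1)}&\text{in (U)},\\ n^{1/(\alpha+1)}&\text{in (B) and (K)},\end{cases}\qquad \rho_n^2(\alpha)=\frac{\sqrt{R_n(\alpha)}}{n}. \tag{2}$$
Thus $\rho_n=n^{-\alpha/(2\alpha+1)}$ in (U), and $\rho_n=n^{-(2\alpha+1)/(4\alpha+4)}$ in (B) and (K). Let $\mathcal A_n(z)$ be the set of alternatives $f$ such that
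$$H(f,g_\theta)\ge z\rho_n(\alpha)\quad\text{for every }\theta=(\beta,\alpha,\kappa,p,c)\in\Theta .$$

### 2.2 Test statistic

Let $\tilde\theta\in\Theta$ minimize the $L_2(0,1)$ distance between $\varphi_\theta$ and the empirical CF of the first $\lfloor n/2\rfloor$ observations. Round $R_n(\tilde\alpha)$ up to an integer $R$, and partition the line into cells as follows.

* Divide $[-R,R]$ into *blocks* at the points $\pm j^2/R$, $0\le j\le R$. Cut each block into $m$ equal cells, where $m$ is a sufficiently large constant.
* Take $O_-=(-\infty,-R)$ as one cell.
* Divide $O_+=(R,\infty)$ at the points $R(1+R^{-1/2})^j$, stopping at the first point beyond $R^2$.

There are $O(R)$ cells. Draw an independent Poisson variable $N$ with mean $n/4$, and accept the null if $N>n/2$. Otherwise let $N_I$ count how many of the next $N$ observations fall in $I$, and put $\nu_I=(n/4)\int_I g_{\tilde\theta}$. The statistic is
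$$Z_n=\frac1{\sqrt R}\max\Big\{\sum_{\text{cells }I}\frac{(N_I-\nu_I)^2-N_I}{\nu_I+R^{-1/2}},\ |N_{O_-}-\nu_{O_-}|,\ |N_{O_+}-\nu_{O_+}|\Big\}. \tag{3}$$

**Theorem 1.** *Consider any of (U), (B), (K), and let $0<\epsilon<1$. There are constants $z_0,z_1$ such that, for all large $n$, the test that rejects when $Z_n>z_0$ has rejection probability at most $\epsilon$ under every $g_\theta$, $\theta\in\Theta$, and at least $1-\epsilon$ under every $f\in\mathcal A_n(z_1)$.*

In (U) and (B) the test does not need to know $\alpha$, and it loses no logarithmic factor by estimating it.

### 2.3 The role of the frontier

The rates of Theorem 1 cannot be improved.

**Theorem 2.** *Consider any of (U), (B), (K), and fix $\theta_0\in\Theta$ and $\epsilon>0$. In (U), assume that $\kappa_0$ is not the left endpoint of its interval.*

*(i) There is $z_2>0$ such that, for all large $n$, every test satisfies*
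$$\inf_{f\in\mathcal A_n(z_2)}P_f(\text{reject})\le P_{\theta_0}(\text{reject})+\epsilon .$$
*The infimum may be restricted to densities with $H(f,g_{\theta_0})=O(\rho_n(\alpha_0))$. In (B) and (K) it may also be restricted to densities with the same frontier and noise law as $g_{\theta_0}$.*

*(ii) In (B) and (K), fix $r>0$ and require in addition that $Eu^r\le E_{\theta_0}u^r+1$ under the alternative. Then (i) holds with $R_n(\alpha)=n^{1/\max\{\alpha+1,\,2r-\alpha\}}$ in (2).*

By (ii), a moment bound of order $r\le\alpha_0+1/2$ leaves the rate at $\theta_0$ unchanged. No bound on a single finite moment removes the polynomial loss.

The two exponents have an informal explanation. In (U), part of the noise can be relabelled as inefficiency below a very distant frontier. The mixing law then has polynomial tails, so an alternative can both add and remove mass far out. About $R$ perturbations of random sign can be placed near $-R$, each of relative size of order one. They are undetectable once $nR^{-\alpha}$ falls to the order of $\sqrt R$, which gives the first line of (2).

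If the noise law is known, an alternative can essentially only add mass in the tails. The same is true under a bounded frontier, because the right tail then reveals the noise and the noise is symmetric. The tail counts in (3) limit the added mass. The least favourable alternatives place $\sqrt R$ small atoms where a unit interval holds about one observation. There $nR^{-1-\alpha}=1$, which gives the second line of (2).

## 3 The CF-based test

Let $\hat\theta$ be the maximum likelihood estimator over $\Theta$. Let $\hat\varphi_n$ be the empirical CF of the residuals $(Y_j-\hat\beta)/\hat c$, and put $\hat\lambda=(\hat\kappa/\hat c)^{\hat\alpha}$. The statistic of Papadimitriou et al. (2022) is
$$\mathcal T_{n,\gamma}=n\int\Big|(1+\mathrm it)\hat\varphi_n'(t)+\big[\mathrm i\hat p+\hat\alpha\hat\lambda|t|^{\hat\alpha-1}(1+\mathrm it)\operatorname{sgn}t\big]\hat\varphi_n(t)\Big|^2e^{-\gamma t^2}dt .$$
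Their parametric bootstrap test, with exact bootstrap quantiles, rejects when $\mathcal T_{n,\gamma}$ exceeds its upper $\epsilon$-quantile under $g_{\hat\theta}$.

**Theorem 3.** *Let $\theta_0$ be an interior point of $\Theta\subset\mathbb R^5$, and fix $\gamma>0$ and $0<\epsilon<1$. In each of the following cases, for a constant $w_0>0$,*
$$n^{1-2/\alpha_0}\,\mathcal T_{n,\gamma}=w_0\,n^{-2/\alpha_0}\sum_{j=1}^nY_j^2+o_P(1), \tag{4}$$
*the right side converges to a positive stable law of index $\alpha_0/2$, and the rejection probability of the bootstrap test tends to $\epsilon$.*

*(i) The data have density $g_{\theta_0}$.*

*(ii) The data have density $(1-\eta_n)g_{\theta_0}+\eta_nf$, where $0\le\eta_n=o(n^{1/\alpha_0-1})$ and $f$ is a fixed density with the frontier and noise law of $g_{\theta_0}$ and with $Eu^3<\infty$.*

*(iii) The data have a suitably chosen density $f_n$. It has the frontier and noise law of $g_{\theta_0}$, its inefficiency density lies within a factor $1\pm1/\log n$ of the gamma density, and*
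$$\inf_{\theta\in\Theta}H(f_n,g_\theta)\ge\exp\{-C(\log n)^{\alpha_0/2}\}.$$

The bootstrap is therefore valid, but the statistic diverges under the null and behaves like a sum of squares. Since $1-1/\alpha_0<1/2$, case (ii) includes $\eta_n=n^{-1/2}$. The distance in (iii) eventually exceeds every negative power of $n$, so the test of Theorem 1 detects these alternatives.

## 4 Conclusions

For the location model with $1<\alpha<2$, heavy tails impose a polynomial cost on every omnibus test in the three settings considered. A bound on the frontier improves the rate by as much as exact knowledge of the noise law does. The CF-based test with a fixed Gaussian weight leaves a much larger gap, which grouping the data closes.

We have not treated covariates, the boundary $\alpha=2$, or an upper bound matching Theorem 2(ii) for $r>\alpha+1/2$. The constants in Theorem 1 are not optimized, and we make no claim about small samples.

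# Appendices

Throughout, $n$ is large, and $\lesssim$ and $\asymp$ hide constants that depend only on $\Theta$ and $B$. In A.4 and A.5 they may also depend on the quantities fixed in the theorem. For a function $h$ we write $h(E)=\int_Eh$.

## A.1 Properties of the null model

We use the following consequences of the tail expansion of the symmetric stable density $s$ and of its derivatives (Zolotarev, 1986, §2.5; DuMouchel, 1973). They hold uniformly for $(\alpha,\kappa)$ in compact subsets of $(1,2)\times(0,\infty)$. The function $|x|^{1+\alpha}s(x)$ has a positive limit as $|x|\to\infty$, and
$$s(x)\asymp(1+|x|)^{-1-\alpha},\qquad |s^{(j)}(x)|\lesssim s(x)(1+|x|)^{-j},\quad j\le10. \tag{5}$$
Moreover, all partial derivatives of order at most three in $(x,\alpha,\kappa)$ are $O(s(x)\log^3(2+|x|))$.

The gamma law has all moments, and $(1+|x+y|)^{-q}\le(1+|x|)^{-q}(1+|y|)^q$ for $q>0$. Hence these properties pass to $g_\theta$ and its derivatives in $(x,\theta)$, and
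$$|g_\theta(x)-s(x)|\lesssim s(x)/(1+|x|). \tag{6}$$
In particular,
$$\sup_\theta\int|\nabla_\theta\sqrt{g_\theta}|^2<\infty,\qquad \lim_{R\to\infty}\sup_\theta\int_{|x|>R}|\nabla_\theta\sqrt{g_\theta}|^2=0. \tag{7}$$

**Lemma 1.** *On $\Theta$ we have $|\theta-\theta'|\asymp\|\varphi_\theta-\varphi_{\theta'}\|_{L_2(0,1)}\asymp H(g_\theta,g_{\theta'})$.*

*Proof.* The middle term is at most $2H$, and $H\lesssim|\theta-\theta'|$ by (7). For $t>0$, the real part of $\log\varphi_\theta(t)$ is $-\kappa^\alpha t^\alpha-\frac p2\log(1+c^2t^2)$. For small $t$, the imaginary part is
$$(\beta-pc)t+pc^3t^3/3-pc^5t^5/5+\cdots .$$
The map $(\beta,p,c)\mapsto(\beta-pc,pc^3,pc^5)$ is injective with nonsingular Jacobian, and $t^\alpha$ and $t^\alpha\log t$ are linearly independent. So $\theta\mapsto\varphi_\theta\in L_2(0,1)$ is an injective $C^1$ map with injective differential. On the compact convex set $\Theta$ its inverse is Lipschitz. ∎

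## A.2 Grouping preserves the Hellinger distance

Fix $\theta\in\Theta$ and an alternative $f$. Put $g=g_\theta$, $\delta=f-g$ and $\rho=\rho_n(\alpha)$, and use the partition of Section 2.2 with $R=\lceil R_n(\alpha)\rceil$.

Let $\Psi(a,b)=a^2/(a+b)$ for $a\ge0$, $b>0$. This function is jointly convex, homogeneous of degree one and increasing in $a$. It changes by a bounded factor when either argument does. It also satisfies
$$\Psi(a,b)\le\min\{a,a^2/b\},\qquad \Psi(a+a',b)\le2\Psi(a,b)+2\Psi(a',b),\qquad\Psi(\eta a,b)\le\eta\Psi(a,b)$$
for $0\le\eta\le1$, and $\Psi(|x-y|,y)\asymp(\sqrt x-\sqrt y)^2$. Define
$$D(E)=\int_E\Psi(|\delta|,g),\qquad D=D(\mathbb R)\asymp H^2(f,g),\qquad D^*=\sum_{\text{cells }I}\Psi(|\delta(I)|,g(I)).$$

**Lemma 2.** *If $m$ is a large enough constant, then in each setting*
$$H^2(f,g)\lesssim D^*+|\delta(O_-)|+|\delta(O_+)|+\rho^2 .$$

*Proof.* No constant below depends on $m$. If $E$ is a union of cells, then
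$$D(E)\le f(E)+g(E)\lesssim D^*+g(E). \tag{8}$$
On a bounded cell $I$, the density $g$ varies by a bounded factor, and $|\delta|\le|\delta(I)|/|I|+\operatorname{osc}_I\delta$. Hence
$$D(I)\lesssim\Psi(|\delta(I)|,g(I))+\int_I\Psi(\operatorname{osc}_I\delta,\,g). \tag{9}$$

*Step 1: smoothness.* Let $J$ be a block of length $\ell$. Then $\ell\le2$, and $\ell^2\lesssim(1+|x|)/R$ for $x\in J$. Taylor's theorem and the equivalence of norms on polynomials of degree nine give
$$\sup_J|\delta'|\lesssim\ell^{-1}\operatorname{avg}_J|\delta|+\ell^9\sup_J|\delta^{(10)}| .$$
By (5), $|f^{(j)}|\lesssim f$ and $|g^{(j)}|\lesssim g$ for $j\le10$. The case $j=1$ shows that $f$ and $g$ vary by bounded factors on $J$. Therefore $\sup_J|\delta^{(10)}|\lesssim\operatorname{avg}_J(|\delta|+g)$, and every cell $I\subset J$ satisfies
$$\operatorname{osc}_I\delta\lesssim m^{-1}\operatorname{avg}_J|\delta|+\ell^{10}\operatorname{avg}_Jg .$$
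By (9) and Jensen's inequality,
$$D(J)\lesssim\sum_{I\subset J}\Psi(|\delta(I)|,g(I))+\frac{D(J)}m+\ell^{20}g(J). \tag{10}$$
The last terms sum over the blocks to at most a constant times $R^{-10}\int_0^R(1+x)^{9-\alpha}dx\lesssim R^{-\alpha}$. Apply (8) to $O=O_-\cup O_+$, which has $g(O)\lesssim R^{-\alpha}$, and take $m$ large. This gives
$$D\lesssim D^*+R^{-\alpha}. \tag{11}$$
In (U) we have $R^{-\alpha}\asymp\rho^2$, and the proof is complete.

In (B) and (K) we have $\rho^2\asymp R^{-\alpha-1/2}$. If $D^*\ge R^{-\alpha}$, then (11) suffices. So we may assume from now on that
$$H^2(f,g)\lesssim R^{-\alpha}. \tag{12}$$

*Step 2: the tails of $f$.* Write $f=s*\mu$, where $s$ is now the noise density of the alternative and $\mu$ is the law of $b-u$. For $|x|\ge R^{3/4}$ put
$$\tau(x)=\frac1{\min\{|x|,R\}},\qquad e(x)=\int_{|x-y|<|x|/2}s(x-y)\,\mu(dy)\ \ge0 .$$
Since the noise is symmetric,
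$$\mu(|y|>z)\le2P_f(|Y|>z)\le4P_g(|Y|>z)+4H^2(f,g).$$
Integrate over $0<z<|x|$, and use $E_g|Y|\lesssim1$ and (12). This gives $\int\min\{1,|y|/|x|\}\,\mu(dy)\lesssim\tau(x)$.

If $|x-y|\ge|x|/2$, then (5) gives $|s(x-y)-s(x)|\lesssim s(x)\min\{1,|y|/|x|\}$. All other $y$ have $|y|>|x|/2$. Consequently
$$f=e+s\,(1+O(\tau)),\qquad |f'(x)|\lesssim e(x)+f(x)/|x|, \tag{13}$$
where the second bound follows from (5) by the same split.

In (K), (6) gives $s=g(1+O(\tau))$. In (B), $e$ vanishes on the positive side because $\mu$ is supported in $(-\infty,B]$. Thus $s(x)=s(|x|)=f(|x|)(1+O(\tau))$, while $g(x)=g(|x|)(1+O(\tau))$ by (6). Set $\tilde\delta=0$ in (K) and $\tilde\delta(x)=\delta(|x|)$ in (B). In both settings,
$$\delta=e+\tilde\delta+O\big(\tau(g+|\tilde\delta|)\big). \tag{14}$$
Solving (14) for $e$ and substituting in (13) gives
$$|\delta'|\lesssim|\delta|+|\tilde\delta|+\tau g\qquad\text{for }|x|\ge R^{3/4}. \tag{15}$$

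*Step 3: the interval $[-R,R]$.* On the blocks that meet $[-R^{3/4},R^{3/4}]$, use (10) with $\ell^{20}\lesssim R^{-5/2}\lesssim\rho^2$. Every other cell $I\subset[-R,R]$ has length at most $2/m$. So (15) gives $\operatorname{osc}_I\delta\lesssim m^{-1}\operatorname{avg}_I(|\delta|+|\tilde\delta|+\tau g)$. By Jensen's inequality,
$$\int_I\Psi(\operatorname{osc}_I\delta,g)\lesssim\frac{D(I)+D(-I)}m+\int_I\tau^2g .$$
The last terms sum to $O(R^{-3(\alpha+2)/4})=O(\rho^2)$. With (9),
$$D([-R,R])\lesssim D^*+D/m+\rho^2. \tag{16}$$

*Step 4: the set $O$.* In (B), (13) gives $|\delta'|\lesssim(|\delta|+g)/x$ on $O_+$. So $\operatorname{osc}_I\delta\lesssim R^{-1/2}\operatorname{avg}_I(|\delta|+g)$ on each bounded cell there. Use (9) on these cells and (8) on the unbounded one. With (12),
$$D(O_+)\lesssim D^*+R^{-1/2}D+R^{-1-\alpha}+R^{-2\alpha}\lesssim D^*+\rho^2 .$$
Hence $\int_O\Psi(|\tilde\delta|,g)\lesssim D^*+\rho^2$ in (B), and trivially in (K).

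By (12), $f(O)+g(O)\lesssim R^{-\alpha}$. Integrating (14) over $O$ therefore gives
$$e(O)\lesssim|\delta(O_-)|+|\delta(O_+)|+R^{-1-\alpha}.$$
Since $e\ge0$, this bounds its $L_1$ norm on $O$. Another use of (14) yields
$$D(O)\lesssim e(O)+\int_O\Psi(|\tilde\delta|,g)+R^{-2}g(O)\lesssim D^*+|\delta(O_-)|+|\delta(O_+)|+\rho^2 .$$
Add this to (16), and take $m$ large enough to absorb $D/m$. ∎

## A.3 Proof of Theorem 1

Condition on the first half of the sample, and put $g=g_{\tilde\theta}$. Since $P(N>n/2)\to0$, we may treat the cell counts as independent Poisson variables with means $\lambda_I=(n/4)f(I)$, where $f$ is the true density. Put
$$a_I=\frac{(\lambda_I-\nu_I)^2}{\nu_I+R^{-1/2}},\qquad y=\frac1{\sqrt R}\sum_Ia_I,\qquad y_\pm=\frac{\lambda_{O_\pm}-\nu_{O_\pm}}{\sqrt R}.$$

The variable $(N_I-\nu_I)^2-N_I$ has mean $(\lambda_I-\nu_I)^2$ and variance $2\lambda_I^2+4\lambda_I(\lambda_I-\nu_I)^2$. Also $\lambda_I/(\nu_I+R^{-1/2})\le1+R^{1/4}\sqrt{a_I}$. Hence the sum in (3), divided by $\sqrt R$, has mean $y$ and variance at most a constant times
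$$R^{-1}\sum_I\big(1+R^{1/2}a_I+R^{1/4}a_I^{3/2}\big)\lesssim1+y^{3/2}.$$
Next, $\nu_{O_\pm}\lesssim nR^{-\tilde\alpha}\lesssim R$. So $(N_{O_\pm}-\nu_{O_\pm})/\sqrt R$ has mean $y_\pm$ and variance $O(1+|y_\pm|)$.

*Size.* Let $f=g_\theta$. The empirical CF has mean squared error $O(1/n)$, so Lemma 1 gives $E\,H^2(g_{\tilde\theta},g_\theta)\lesssim1/n$. Choose $M\ge1$ such that $nH^2\le M$ with probability at least $1-\epsilon/2$.

On that event, the numbers $h_I=(\sqrt{\lambda_I}-\sqrt{\nu_I})^2$ sum over the cells to at most $M$, and $h_{O_\pm}\le M$. Since $(\lambda_I-\nu_I)^2\le8h_I\nu_I+2h_I^2$, we obtain $y+|y_-|+|y_+|\lesssim M^2$. Chebyshev's inequality now provides $z_0$.

*Power.* Consider a term $\Psi(|\lambda_I-\nu_I|,\nu_I)$ of $(n/4)D^*$. It is at most $R^{-1/2}$ if $|\lambda_I-\nu_I|\le R^{-1/2}$, and at most $a_I$ otherwise. Thus $nD^*\lesssim(1+y)\sqrt R$. If $f\in\mathcal A_n(z_1)$, then Lemma 2 gives, whatever the value of $\tilde\theta$,
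$$z_1^2\lesssim nH^2(f,g)/\sqrt R\lesssim1+y+|y_-|+|y_+| .$$
For large $z_1$, one of the three means exceeds $2z_0$ in absolute value, and its square is an arbitrarily large multiple of the corresponding variance. Chebyshev's inequality completes the proof. ∎

## A.4 Proof of Theorem 2

Drop the subscript from the coordinates of $\theta_0$. Put $g=g_{\theta_0}$, $R=R_n(\alpha)$, $\rho=\rho_n(\alpha)$, $Q=[-3R,-R/2]$ and $\langle h,h'\rangle=\int hh'/g$. For small fixed $a>0$, we construct a random alternative $f$ with two properties. Here $f'$ denotes an independent copy of $f$.

(a) $E\exp\{n\langle f-g,f'-g\rangle\}\le e^{Ca^2}+o(1)$.

(b) Every realization satisfies $H^2(f,g)\lesssim\rho^2$ and $\int_Q(\sqrt f-\sqrt g)^2\gtrsim a^2\rho^2$.

These properties imply the theorem. The likelihood ratio of the mixture $Ef^{\otimes n}$ to $g^{\otimes n}$ has second moment $E(1+\langle f-g,f'-g\rangle)^n$. By (a), the two laws are within $\epsilon/2$ in total variation when $a$ is small.

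To check separation, suppose that $H(f,g_{\theta'})\le\rho_n(\alpha')$ for some $\theta'\in\Theta$. Lemma 1 and (b) give $|\theta'-\theta_0|\lesssim n^{-1/3}$. Hence $\rho_n(\alpha')/\rho\to1$, and then $|\theta'-\theta_0|\lesssim\rho$. By (7), $\int_Q(\sqrt{g_{\theta'}}-\sqrt g)^2=o(\rho^2)$. So (b) gives $H(f,g_{\theta'})\gtrsim a\rho_n(\alpha')$. Thus $f\in\mathcal A_n(z_2)$ for some $z_2>0$.

Both constructions use the following bound. For $u,u'\in[R,2R]$,
$$\int\frac{(1+|x+u|)^{-1-\alpha}(1+|x+u'|)^{-1-\alpha}}{g(x)}\,dx\lesssim\frac{R^{1+\alpha}}{(1+|u-u'|)^{1+\alpha}}. \tag{17}$$
On $|x|\le4R$ this follows from $1/g\lesssim R^{1+\alpha}$ and the convolution of two power tails. The remaining integral is $O(1)$, and the right side is bounded away from zero.

*Settings (B) and (K).* We treat (i) and (ii) together, noting that $R\le n^{1/(1+\alpha)}$ in both. Put
$$k=\lfloor\sqrt R\rfloor,\qquad A=a\,n^{-1/2}R^{-(1+\alpha)/2}\le aR^{-1-\alpha}.$$
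Cut $[R,2R]$ into $2k$ equal intervals, and let $u_1,\dots,u_k$ be independent and uniform on the even-numbered ones. Give the inefficiency an atom of mass $A$ at each $u_j$, and let it follow the null gamma law with the remaining probability $1-kA$. With $s$ the null noise density,
$$f-g=A\sum_j(s_j-g),\qquad s_j(x)=s(x-\beta+u_j).$$
In case (ii), the $r$th moment increases by at most $kA(2R)^r\le2^ra\,n^{-1/2}R^{r-\alpha/2}\le2^ra$. This is at most one for small $a$.

Since $\langle s_j-g,s_l'-g\rangle=\langle s_j,s_l'\rangle-1$, (17) gives
$$n\langle f-g,f'-g\rangle\le Ca^2\sum_{j,l}(1+|u_j-u_l'|)^{-1-\alpha}. \tag{18}$$
For $j\ne l$ we have $|u_j-u_l'|\ge|j-l|\sqrt R/2$, so these terms sum to $O(R^{-\alpha/2})$. The diagonal terms are independent, and each satisfies
$$E\exp\{Ca^2(1+|u_j-u_j'|)^{-1-\alpha}\}\le1+C'a^2/\sqrt R .$$
Multiplying the $k$ factors proves (a).

Taking $f'=f$ in (18) gives $H^2(f,g)\le\langle f-g,f-g\rangle\lesssim k/n\le\rho^2$. On $Q$ we have $f\lesssim g\asymp R^{-1-\alpha}$. On the unit interval centred at each $\beta-u_j$ we have $f-g\ge As_j-kAg\gtrsim A$. Hence
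$$\int_Q(\sqrt f-\sqrt g)^2\gtrsim kA^2R^{1+\alpha}\asymp a^2\rho^2,$$
which proves (b).

*Setting (U).* Here $n=R^{\alpha+1/2}$. Let $\kappa_1<\kappa$ be the left endpoint of the scale interval, and let $s$ be the $\mathcal S(\alpha,\kappa_1)$ density. Then $g=s*\mu_0$, where $\mu_0$ is a stable/gamma density with noise scale $(\kappa^\alpha-\kappa_1^\alpha)^{1/\alpha}$. In particular, $\mu_0\asymp R^{-1-\alpha}$ on $Q$.

Let $h=1_{[0,1/2)}-1_{[1/2,1)}$ and $w=s*h$. Fix a large constant $\ell_0$, and put $u_j=R+j\ell_0$ for $1\le j\le R/\ell_0$. With independent random signs $\xi_j$, define
$$\mu_\xi=\mu_0+aR^{-1-\alpha}\sum_j\xi_jh(\cdot+u_j),\qquad f=s*\mu_\xi .$$
For small $a$, $\mu_\xi$ is a probability density. Since $|w|\lesssim s$, (17) gives
$$n\langle f-g,f'-g\rangle=a^2R^{-1/2}\,\xi^\top M\xi',\qquad|M_{jl}|\lesssim(1+|j-l|)^{-1-\alpha}.$$
The symmetric matrix $M$ therefore has bounded operator norm. By $\cosh x\le e^{x^2/2}$, the expectation in (a) is at most $E\exp\{a^4|M\xi|^2/(2R)\}\le e^{Ca^4}$. Taking $\xi'=\xi$ gives $H^2(f,g)\lesssim\sqrt R/n=\rho^2$.

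The CF of $s$ has no zeros, so the continuous function $w$ is not identically zero. Hence $|w|$ is bounded away from zero on some bounded interval. For large $\ell_0$, the sum of the absolute values of its other translates by multiples of $\ell_0$ is at most $|w|/2$ on that interval. Thus $|f-g|\gtrsim aR^{-1-\alpha}$ on a subset of $Q$ of measure $\asymp R$. As $f\lesssim g$ on $Q$, this proves (b).

Finally, move the mass of $\mu_\xi$ on $(n^2,\infty)$ to the origin. The resulting density belongs to $\mathcal F$, with frontier $b=n^2$. The mass moved is $O(n^{-2\alpha})$. This changes Hellinger distances by $o(\rho)$ and the law of the sample by $o(1)$ in total variation, so the conclusions drawn from (a) and (b) persist. ∎

## A.5 Proof of Theorem 3

Let $\psi_n$ be the empirical CF of $Y_1,\dots,Y_n$. Put $\Lambda_\theta=\varphi_\theta'/\varphi_\theta$ and $W_c(t)=c^{-1}(1+c^2t^2)e^{-\gamma c^2t^2}$. A change of variable gives
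$$\mathcal T_{n,\gamma}=n\int|\psi_n'-\Lambda_{\hat\theta}\psi_n|^2\,W_{\hat c}. \tag{19}$$
Choose $\gamma'>0$ such that $(1+t^2)^2(W_c+|\partial_cW_c|)\lesssim\bar W(t):=e^{-\gamma't^2}$ on $\Theta$. Write $\|\cdot\|_W$ for the norm of $L_2(W)$.

**Lemma 3.** *Let $\theta_n\to\theta_0$ with $(\alpha_n-\alpha_0)\log n\to0$. Let the data have a density $f_n$ with $\sup|f_n/g_{\theta_n}-1|\to0$, and let $\chi_n$ be the Fourier transform of $f_n-g_{\theta_n}$. Suppose that*
$$\|\chi_n\|_{\bar W}+\|\chi_n'\|_{\bar W}+\Big|\int f_n\nabla_\theta\log g_{\theta_n}\Big|=o(n^{1/\alpha_0-1}). \tag{20}$$
*Then $\hat\theta-\theta_n=o_P(n^{1/\alpha_0-1})$, and (4) holds with $w_0=\int W_{c_0}$. The limit law is positive stable of index $\alpha_0/2$ and depends only on $\theta_0$ and $\gamma$.*

*Proof.* By A.1, $\log g_\theta(x)$ and its first three derivatives in $\theta$ are bounded by a constant times a power of $\log(2+|x|)$. By Lemma 1, the model is identified and the Fisher information is nonsingular. The uniform law of large numbers makes $\hat\theta$ consistent. Expanding the likelihood equation then bounds $|\hat\theta-\theta_n|$, in probability, by a multiple of the average score at $\theta_n$. This average is $O_P(n^{-1/2})+o(n^{1/\alpha_0-1})$ by (20). Since $\alpha_0<2$, the first claim follows.

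Now write
$$\psi_n'-\Lambda_{\hat\theta}\psi_n=(\psi_n'-E\psi_n')+\chi_n'-\Lambda_{\hat\theta}(\psi_n-E\psi_n+\chi_n)+(\Lambda_{\theta_n}-\Lambda_{\hat\theta})\varphi_{\theta_n}.$$
Both $\Lambda_\theta(t)$ and its gradient in $\theta$ are $O(1+t^2)$, and $E\|\psi_n-E\psi_n\|_{\bar W}^2\lesssim1/n$. So every term on the right except the first is $o_P(n^{1/\alpha_0-1})$ in $L_2(W_{\hat c})$. Put $a_n=n^{1/\alpha_n}\sim n^{1/\alpha_0}$ and $U_n=(n/a_n)(\psi_n'-E\psi_n')$. We show that, for $W=W_{c_0}$ and for $W=\bar W$,
$$\|U_n\|_W^2=\Big(\int W\Big)\,a_n^{-2}\sum_jY_j^2+o_P(1). \tag{21}$$

First, $nP(|Y|>ya_n)\to C_0y^{-\alpha_0}$ for $y>0$, and $na_n^{-2}EY^21\{|Y|\le\eta a_n\}\lesssim\eta^{2-\alpha_n}$ for $\eta>0$. By the classical criterion for triangular arrays, $a_n^{-2}\sum_jY_j^2$ converges to a positive stable law of index $\alpha_0/2$.

For fixed $M$, put $\zeta_j(t)=\mathrm iY_je^{\mathrm itY_j}1\{|Y_j|\le Ma_n\}$ and $U_n^M=a_n^{-1}\sum_j(\zeta_j-E\zeta_j)$. With probability $1-O(M^{-\alpha_n})$ no observation is truncated, and in that case $\|U_n-U_n^M\|_W\lesssim M^{1-\alpha_n}$. Since $E|Y|\lesssim1$, the diagonal part of $\|U_n^M\|_W^2$ equals
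$$a_n^{-2}\sum_j\|\zeta_j\|_W^2+O_P(n/a_n^2),\qquad\text{where }n/a_n^2\to0 .$$
The off-diagonal part is a degenerate U-statistic. Let $\widehat W$ be the Fourier transform of $W$. The variance of this part is at most a constant times
$$\frac{n^2}{a_n^4}\iint_{|x|,|y|\le Ma_n}x^2y^2\,\widehat W(x-y)^2f_n(x)f_n(y)\,dx\,dy\lesssim a_n^{2\alpha_n-4}\int_0^{Ma_n}(1+x)^{2-2\alpha_n}dx\to0,$$
by Young's inequality and (5). Letting $n\to\infty$ and then $M\to\infty$ proves (21).

In particular, $\|U_n\|_{\bar W}=O_P(1)$. Since $|W_{\hat c}-W_{c_0}|\lesssim|\hat c-c_0|\bar W$, (19) and (21) give (4). ∎

Apply Lemma 3 with $f_n=g_{\theta_n}$. The limit distribution function is continuous and strictly increasing on $(0,\infty)$. Hence the upper $\epsilon$-quantile of $n^{1-2/\alpha_0}\mathcal T_{n,\gamma}$ under $g_{\theta_n}$ converges to that of the limit, for every sequence $\theta_n$ allowed in the lemma. Under the hypotheses of the lemma, $\hat\theta\to\theta_0$ and $(\hat\alpha-\alpha_0)\log n\to0$ in probability. Passing to subsequences shows that the rescaled bootstrap critical value converges in probability to the same quantile. So the rejection probability tends to $\epsilon$ whenever Lemma 3 applies.

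This proves (i). In (ii), $Eu^3<\infty$ gives $f\lesssim g_{\theta_0}$, and the left side of (20), with $\theta_n=\theta_0$, is $O(\eta_n)$. This proves (ii).

For (iii), put $L=\log n$, $k=\lceil L\rceil$ and $\ell=\ell_0/\sqrt L$, where $\ell_0$ is a small constant. Let $s$ and $\omega$ be the noise and gamma densities at $\theta_0$. Consider step functions $h$ on $k+7$ consecutive intervals of length $\ell$, starting at $u=1$, and put
$$f_n(x)=\int s(x-\beta_0+u)\,(\omega+h)(u)\,du .$$
Impose the $k+6$ homogeneous linear conditions
$$\int u^jh(u)\,du=0\quad(0\le j\le k),\qquad\int(f_n-g_{\theta_0})\nabla_\theta\log g_{\theta_0}=0 .$$
They have a nonzero solution, which we scale so that $\sup|h|/\omega=1/L$. Then $\omega+h$ is a density, and $|f_n/g_{\theta_0}-1|\le1/L$. The support of $h$ lies in $[1,C\sqrt L]$, so $\sup|h|\ge e^{-C'\sqrt L}$.

Expand $e^{\mathrm itu}$ about the midpoint of the interval carrying $h$, whose half-length is at most $k\ell$. The vanishing moments give
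$$|\hat h(t)|+|\hat h'(t)|\lesssim\frac{(|t|k\ell)^k}{k!}\le(\mathrm e|t|\ell)^k\le\frac1n\qquad\text{for }|t|\le\frac1{\mathrm e^2\ell}.$$
Outside this range $\hat h$ and $\hat h'$ are bounded, and $\bar W$ has mass $O(n^{-2})$ if $\ell_0$ is small. Since $\chi_n(t)=e^{\mathrm i\beta_0t-|\kappa_0t|^{\alpha_0}}\hat h(-t)$, the left side of (20) is $O(1/n)$. So Lemma 3 applies with $\theta_n=\theta_0$.

It remains to bound the distance from the null. If $h_j$ are the heights of the steps, then
$$|\hat h(t)|\ge\frac{2\ell}\pi\Big|\sum_jh_je^{\mathrm ij\ell t}\Big|\qquad\text{for }|t|\le\pi/\ell .$$
The densities are uniformly bounded, so Parseval's identity gives
$$H^2(f_n,g_{\theta_0})\gtrsim\int(f_n-g_{\theta_0})^2\gtrsim\ell\,e^{-2(\pi\kappa_0/\ell)^{\alpha_0}}\sum_jh_j^2\ge\exp\{-CL^{\alpha_0/2}\},$$
where the last step uses $\alpha_0>1$. Finally, $|\chi_n|\lesssim1/n$ on $(0,1)$. By Lemma 1, every $\theta\in\Theta$ therefore satisfies
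$$H(g_\theta,g_{\theta_0})\lesssim\|\varphi_\theta-\varphi_{\theta_0}\|_{L_2(0,1)}\lesssim H(f_n,g_\theta)+1/n .$$
The triangle inequality gives $H(f_n,g_{\theta_0})\lesssim H(f_n,g_\theta)+1/n$, which proves (iii). ∎
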